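# Sharp Bounds on the Value of Adaptive Two-stage Stochastic Programming in Capacity Expansion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** In adaptive two-stage stochastic programming, a capacity plan may be revised once, at a time announced in advance. The main result of Basciftci, Ahmed and Gebraeel (2019) gives four bounds on the gain of such a plan over a two-stage plan and on its loss against a multi-stage plan. We determine these quantities exactly and ask what share of the value of full flexibility a revision can guarantee. ***Methodology/results:*** We give formulas for the gain and the loss of a single resource on any scenario tree. From them we improve three of the four bounds to their best possible form and correct the fourth, which fails as stated. We then prove a guarantee for a constant price and any demand that is a convex nondecreasing function of a random walk: one revision at the midpoint recovers at least half of the value of full flexibility. With $K$ equally spaced revisions the share is $K/(K+1)$. These constants are optimal. When resources are substitutable, it is strongly NP-hard to decide whether the share is zero or one. ***Managerial implications:*** Under standard additive or multiplicative demand models and stable prices, a revision calendar with an optimal guarantee can be set without knowing the demand distribution.

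## 1. Introduction

Capacity is often acquired under contracts that can be reopened only rarely. A two-stage model fixes all acquisitions at the outset, whereas a multi-stage model lets them respond to every observation. Basciftci et al. (2019) introduced an intermediate model in which each resource has one revision time, chosen before any uncertainty is observed.

Their main result (Theorem 3 of that paper) bounds the gain and the loss of this model through price ranges and summaries of demand. The bounds need not coincide, and the lower bounds may be negative. They also guarantee no share of the gap between the two-stage and multi-stage costs, although the share exceeds 85% in most of the reported experiments. Our contributions are as follows.

1. We obtain exact formulas for the gain and the loss, under arbitrary random prices and demands (Theorem 2).
2. We improve three of the four earlier bounds and prove that the new ones are optimal given the same summary statistics. We give a counterexample to the fourth and repair it (Theorem 3).
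3. For a constant price and demand driven by a random walk, we prove that one revision recovers half of the gap, for every horizon and increment distribution. We extend this to the optimal share $K/(K+1)$ for $K$ equally spaced revisions (Theorem 4). The proof rests on an inequality for the sampled maximum of a random walk (Lemma 1).
4. We strengthen the known weak NP-hardness of the generic model to strong NP-hardness and inapproximability of capacity expansion itself (Theorem 1).

Section 2 reviews related work. Section 3 presents the model and its complexity, and Section 4 contains the analysis. Section 5 records algorithmic consequences and Section 6 concludes. Proofs are in Appendices A and B.

## 2. Literature Review

Huang and Ahmed (2009) bound the value of multi-stage capacity planning through a single-resource subproblem, which they solve efficiently. Zou et al. (2018) bound the loss of plans that are fully adaptive only up to a given stage. Yu and Shen (2024) compare risk-averse two-stage and multi-stage models and solve their subproblem in closed form under maintenance costs. They leave adaptive models to future work.

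Several studies extend the model of Basciftci et al. (2019). Kayacık et al. (2024) allow multiple preannounced revisions. They and Liu et al. (2026) show that cost is monotone in the number of revisions, and observe numerically that a few revisions recover most of the gap. Bayraktar et al. (2026) attach costs to revisions. Wang et al. (2026) let revision times depend on the scenario and prove strong NP-hardness for that different model. We know of no earlier guarantee on the share recovered by preannounced revisions.

Two of our tools are classical. Treating each unit of capacity as a separate stopping problem comes from the theory of irreversible investment (Pindyck 1988, Baldursson and Karatzas 1997). For random-walk demand, a model going back to Manne (1961), we use the formula of Kac (1954) and Spitzer (1956) together with ladder epochs (Feller 1971, Chapter XII). Sampled maxima have been studied asymptotically, for example by Asmussen et al. (1995). We are not aware of a previous statement of Lemma 1.

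## 3. Formulation and Complexity

### 3.1. Scenario Tree Formulation

Let $\mathcal T$ be a finite scenario tree with root $1$ and $T\ge2$ stages, and let $S_t$ be its set of stage-$t$ nodes. Node $n$ has stage $t_n$, probability $p_n>0$, root path $P(n)$ and subtree $\mathcal T(n)$. We write $[u]_+=\max\{u,0\}$. The capacity expansion problem is

$$
\min\Big\{\sum_n p_n(a_n^\top x_n+b_n^\top y_n):\ A_ny_n\le\sum_{m\in P(n)}x_m,\ \ B_ny_n\ge d_n,\ \ x_n\in\mathbb Z_+^I,\ y_n\ge0\ \ \forall n\Big\},\tag{1}
$$

with acquisitions $x_n$, allocations $y_n$, prices $a_n>0$ and allocation costs $b_n\ge0$.

A *schedule* $\mathbf t$ consists of stages $1=t_0<t_1<\dots<t_K<t_{K+1}=T+1$. A resource follows $\mathbf t$ if, for $t_k\le s<t_{k+1}$, its acquisitions agree on $S_s\cap\mathcal T(n)$ for each $n\in S_{t_k}$. The cases $K=0$ and $K=T-1$ give the two-stage and multi-stage values $V^{TS}$ and $V^{MS}$. The adaptive two-stage value $V^{ATS}$ is the optimum when each resource chooses its own schedule with $K\le1$. Thus $V^{MS}\le V^{ATS}\le V^{TS}$. The difference $V^{TS}-V^{ATS}$ is called the value of adaptive two-stage (VATS).

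### 3.2. Complexity

Basciftci et al. (2019, Theorem 2) prove hardness of their generic model by a reduction from subset sum. A stronger statement holds already for (1).

**Theorem 1.** *For problem (1) with $T=3$ and $V^{MS}<V^{TS}$, it is strongly NP-hard to distinguish $V^{ATS}=V^{MS}$ from $V^{ATS}=V^{TS}$. Unless P = NP, no polynomial algorithm approximates VATS within any factor, or $V^{ATS}$ within $2^{L^{1-\eta}}$, where $L$ is the input length and $\eta\in(0,1)$ is fixed. The same holds for continuous acquisitions.*

## 4. Analysis of Capacity Expansion Planning Problem

### 4.1. The Single-resource Problem

For fixed allocations, (1) separates into problems of the form

$$
\min\Big\{\sum_np_na_nx_n:\ \sum_{m\in P(n)}x_m\ge\delta_n,\ x_n\ge0\ \ \forall n\Big\},\tag{2}
$$

with scalar demands $\delta_n\ge0$. As in the earlier analysis, integrality is relaxed. This changes nothing when demands are integers (Lemma 3). Let $v^T$, $v^M$ and $v^R(\mathbf t)$ be the two-stage value, the multi-stage value and the value under schedule $\mathbf t$.

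Let $a_*$ and $a^*$ be the smallest and largest prices. Set $\delta^*=\max_n\delta_n$ and $\bar\delta=\sum_{n\in S_T}p_n\max_{m\in P(n)}\delta_m$. For a single revision at $t\ge2$, let $\underline a^-,\bar a^-$ be the extreme prices before stage $t$, and $\underline a^+,\bar a^+$ those from stage $t$ on. Define

$$
\delta^-=\max_{t_n<t}\delta_n,\qquad \delta^+=\sum_{n\in S_t}p_n\max\Big\{\delta^-,\max_{m\in\mathcal T(n)}\delta_m\Big\},\qquad \Delta=\delta^*-\delta^-,\qquad \Delta^+=\delta^+-\delta^-.
$$

In this notation, Theorem 3 of Basciftci et al. (2019) asserts

$$
a_*\delta^*-\bar a^-\delta^--\bar a^+\Delta^+\ \le\ v^T-v^R(t)\ \le\ a^*\delta^*-\underline a^-\delta^--\underline a^+\Delta^+,\tag{3}
$$

$$
\underline a^-\delta^-+\underline a^+\Delta^+-a^*\bar\delta\ \le\ v^R(t)-v^M\ \le\ \bar a^-\delta^-+\bar a^+\Delta^+-a_*\bar\delta.\tag{4}
$$

### 4.2. Deriving VATS

#### 4.2.1. Exact values and optimal bounds

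Fix a capacity level $z\ge0$. Let $\sigma_n(z)$ be the first stage at which some node of $\mathcal T(n)$ has demand above $z$, or $\infty$ if there is none. Let $\pi_{ns}$ be the expected stage-$s$ price given node $n$. Put

$$
c_n(z)=\begin{cases}\min_{t_n\le s\le\sigma_n(z)}\pi_{ns},&\sigma_n(z)<\infty,\\0,&\text{otherwise,}\end{cases}\qquad\quad \gamma_t(z)=\sum_{n\in S_t}p_nc_n(z).
$$

Finally, working backward from the leaves, define

$$
\mu_n(z)=\begin{cases}a_n,&\delta_n>z,\\ \min\big\{a_n,\ \sum_{m\text{ child of }n}(p_m/p_n)\,\mu_m(z)\big\},&\text{otherwise.}\end{cases}
$$

**Theorem 2.** *For every instance of (2) and every $t\in\{2,\dots,T\}$,*

$$
v^T-v^R(t)=\int_{\delta^-}^{\delta^*}[c_1-\gamma_t]_+\,dz,
$$

$$
v^R(t)-v^M=\int_0^{\delta^-}(c_1-\mu_1)\,dz+\int_{\delta^-}^{\delta^*}\big(\min\{c_1,\gamma_t\}-\mu_1\big)\,dz.
$$

The integrands change only at demand values, so the integrals are finite sums. They also show what can be deduced from the eight statistics in (3)–(4) alone.

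**Theorem 3.** *Let $\kappa=\max\{1,\bar a^+/\underline a^-\}$ and $\hat a=\min\{\bar a^-,\bar a^+\}$. Then*

$$
a_*[\Delta-\kappa\Delta^+]_+\ \le\ v^T-v^R(t)\ \le\ \hat a(\delta^*-\delta^+)+[\hat a-\underline a^+]_+\Delta^+,\tag{5}
$$

$$
[\underline a^-\delta^-+a_*\Delta^+-a^*\bar\delta]_+\ \le\ v^R(t)-v^M\ \le\ \bar a^-\delta^-+\min\{\bar a^-\Delta,\bar a^+\Delta^+\}-a_*\bar\delta.\tag{6}
$$

*Both bounds in (5) and the upper bound in (6) are optimal in the following sense. Prescribe any positive price ranges, any $0\le\delta^-<\delta^+<\delta^*$ and any $0<\bar\delta<\delta^+$. For each of these bounds there is a sequence of instances and revision times along which the statistics converge to the prescribed values and the gap converges to the bound.*

These three bounds dominate their predecessors. For the lower bound in (5), use $a_*\le\bar a^-$ and $a_*\kappa\le\bar a^+$. For the upper bound in (5), write the right side of (3) as

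$$a^*(\delta^*-\delta^+)+(a^*-\underline a^+)\Delta^++(a^*-\underline a^-)\delta^-$$

and compare terms. For the upper bound in (6) the comparison is immediate.

The lower bound in (6) implies that in (4) when $\underline a^-\ge\underline a^+$. The earlier proof uses this condition implicitly, and without it (4) can fail.

**Example 1.** Take the equiprobable binary tree with $T=3$ and $t=2$. The price is $1$ at the root and $4$ elsewhere. One leaf below each stage-2 node has demand $1$, and all other demands are $0$. Then $v^R(2)=v^M=1$, but the left side of (4) equals $2$.

#### 4.2.2. A guaranteed share of the value of flexibility

For a schedule $\mathbf t$, let $n_k$ be the stage-$t_k$ node of a random scenario. Define

$$
\delta^+(\mathbf t)=\mathbb E\max_{0\le k\le K}\ \max\{\delta_m:\ m\in\mathcal T(n_k)\text{ lies before stage }t_{k+1}\}.
$$

This equals $\delta^*$, $\delta^+$ and $\bar\delta$ when $K=0$, $1$ and $T-1$, respectively.

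**Proposition 1.** *For every schedule, $a_*\delta^+(\mathbf t)\le v^R(\mathbf t)\le a^*\delta^+(\mathbf t)$.*

No share can be guaranteed on arbitrary trees. Take unit prices, $\delta_1=0$, and independent later demands that equal $1$ with small probability and $0$ otherwise. Then $v^R(\mathbf t)=v^T=1$ whenever $K<T-1$, while $v^M$ is close to $0$.

We say that demand is *driven by a random walk* if $\delta_n=\phi(W_n)$, where:

- $\phi:\mathbb R\to\mathbb R_+$ is convex and nondecreasing;
- $W_1=0$, and given any non-leaf node, the next increment of $W$ has the law of one fixed random variable $X$.

The choices $\phi(u)=[d+u]_+$ and $\phi(u)=de^u$ give additive and multiplicative demand, including binomial lattices. Increments may have either sign.

**Theorem 4.** *Let demand be driven by a random walk. Let $1\le K\le T-1$ and $t_k=1+\lceil kT/(K+1)\rceil$. Suppose that (i) $K=1$, or (ii) $K+1$ divides $T$, or (iii) $X\ge0$. Then*

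$$
\delta^+(\mathbf t)\le\frac{\delta^*+K\bar\delta}{K+1}.\tag{7}
$$

*Hence $v^R(\mathbf t)\le\frac{a^*}{a_*}\cdot\frac{v^T+Kv^M}{K+1}$ for arbitrary prices, and for a constant price*

$$
v^T-v^R(\mathbf t)\ \ge\ \frac K{K+1}\,(v^T-v^M).\tag{8}
$$

*For every $K$, the constant in (8) is best possible, even if the schedule is optimized for each instance.*

Case (i) is the adaptive two-stage model. There, revising at stage $\lceil T/2\rceil+1$ secures half of the gap, with no condition on $T$ or on the law of $X$.

#### 4.2.3. Several resources

Propositions 6 and 7 of Basciftci et al. (2019) imply that, for revision times $t^*=(t_i^*)_i$,

$$
V^{TS}-V^{ATS}(t^*)\ge\sum_i\big(v_i^T-v_i^R(t_i^*)-a_{i1}\big),\qquad V^{ATS}(t^*)-V^{MS}\le\sum_i\big(v_i^R(t_i^*)-v_i^M+a_{i1}\big).\tag{9}
$$

Here resource $i$ has demand $[A_ny_n]_i$, where $y$ is optimal for the linear relaxation of the two-stage model in the first inequality and of the multi-stage model in the second. Theorem 2 evaluates these sums exactly. When resources cannot replace one another, Theorem 4 transfers as well.

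**Corollary 1.** *In (1), let $A_n$ and $B_n$ be identity matrices. Suppose each resource has a constant price and an integer demand driven by a random walk. Then $V^{ATS}\le(V^{TS}+V^{MS})/2$.*

Indeed, $y_n=d_n$ is optimal in all three models, so the problem separates by resource. The walks of different resources may be correlated.

## 5. Solution Methodology

There are at most $|\mathcal T|$ relevant levels $z$. At each level, all of $c_n$, $\gamma_t$ and $\mu_n$ can be computed in $O(T|\mathcal T|)$ operations. Theorem 2 therefore gives the gain and the loss at every revision time in $O(T|\mathcal T|^2)$ operations, without linear programming.

The TS-Relax and MS-Relax heuristics of Basciftci et al. (2019) select revision times using (3) and (4). Using Theorem 2 instead optimizes the guarantees (9) themselves. By Theorem 1, no polynomial selection rule can guarantee a positive share of VATS on all instances of (1), unless P = NP.

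## 6. Conclusion

We have determined the gain and the loss of one revision exactly, derived optimal bounds from summary statistics, and proved an optimal guarantee for random-walk demand. Three questions remain. We have not shown that the lower bound in (6) is optimal. We have not proved (7) when $K\ge2$, demand can fall, and $K+1$ does not divide $T$. Finally, (8) assumes a constant price, and the best share under discounting is not determined here.

## References

Asmussen S, Glynn P, Pitman J (1995) Discretization error in simulation of one-dimensional reflecting Brownian motion. *Ann. Appl. Probab.* 5:875–896.

Baldursson FM, Karatzas I (1997) Irreversible investment and industry equilibrium. *Finance Stoch.* 1:69–89.

Basciftci B, Ahmed S, Gebraeel N (2019) Adaptive two-stage stochastic programming with an analysis on capacity expansion planning problem. arXiv:1906.03513.

Bayraktar B, Bodur M, Grunow M, Kolisch R (2026) Optimizing flexibility and commitments: Partially-adaptive multi-stage matrix assembly layout design problem. arXiv:2610.27401.

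Feller W (1971) *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley).

Garey MR, Johnson DS (1979) *Computers and Intractability* (Freeman).

Huang K, Ahmed S (2009) The value of multistage stochastic programming in capacity planning under uncertainty. *Oper. Res.* 57:893–904.

Kac M (1954) Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Math. J.* 21:501–509.

Kayacık SE, Basciftci B, Schrotenboer AH, Ursavas E (2024) Adaptive multistage stochastic programming. arXiv:2401.07701.

Liu X, Klibi W, Montreuil B (2026) Modular and mobile capacity planning for hyperconnected supply chain networks. arXiv:2601.11107.

Manne AS (1961) Capacity expansion and probabilistic growth. *Econometrica* 29:632–649.

Pindyck RS (1988) Irreversible investment, capacity choice, and the value of the firm. *Amer. Econom. Rev.* 78:969–985.

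Spitzer F (1956) A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82:323–339.

Wang C, Estes AS, Richard JPP (2026) Balancing adaptability and predictability: K-revision multistage stochastic programming. arXiv:2601.12166.

Yu X, Shen S (2024) On the value of risk-averse multistage stochastic programming in capacity planning. arXiv:2411.01370.

Zou J, Ahmed S, Sun XA (2018) Partially adaptive stochastic optimization for electric power generation expansion planning. *INFORMS J. Comput.* 30:388–401.

## Appendix A. Revisions under Random-walk Demand

Let $D_0=0,D_1,D_2,\dots$ be a random walk whose increments have a finitely supported law with maximum $1$. Put $M_j=\max_{0\le i\le j}D_i$ and $h(j)=\mathbb EM_j$, with $h(j)=0$ for $j<0$. The Kac–Spitzer formula, valid for any random walk with integrable increments, states that

$$
h(j)=\sum_{i=1}^jf_i,\qquad f_i=\mathbb E[D_i/i]_+.\tag{10}
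$$

The mean of $i+1$ increments is the average of its $i+1$ leave-one-out means. By convexity, $f_{i+1}\le f_i$.

Let $\tau=\inf\{j:D_j>0\}$. On $\{\tau<\infty\}$ let $H=D_\tau$, so that $0<H\le1$. Restarting the walk at $\tau$ gives

$$
h(j)-\mathbb E\,h(j-\tau)=\mathbb E[H;\ \tau\le j],\qquad j\ge0,\tag{11}
$$

where $h(-\infty)=0$.

### A.1. Two Inequalities for Random Walks

**Lemma 1.** *For integers $K,m\ge1$ and $N=(K+1)m$,*

$$
\mathbb E\max_{0\le k\le K}D_{km}\le\frac K{K+1}\big(h(N-1)+1\big).
$$

*Proof.* Put $c=N/K=m+m/K$. Applying (10) to the walk $(D_{km})_k$ shows that the left side is $m\sum_{k=1}^Kf_{km}$. We must therefore prove

$$\Gamma:=c\sum_{k=1}^Kf_{km}-\sum_{j=1}^{N-1}f_j\le1.$$

We do so by applying to (11) the linear functional

$$\Lambda(g)=c\sum_{k=1}^Kg(km)-\sum_{j=0}^{N-1}g(j).$$

*Step 1: decomposition.* Set $\psi_s=f_s-f_{s+1}$ for $1\le s<N-1$, and $\psi_{N-1}=f_{N-1}$. These weights are nonnegative. With $\nu(s)=s-c\lfloor s/m\rfloor$, we have

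$$
h(j)=\sum_{s=1}^{N-1}\psi_s\min\{[j]_+,s\}\quad(j\le N-1),\qquad \Gamma=-\sum_{s=1}^{N-1}\psi_s\nu(s).\tag{12}
$$

For integers $x\ge1$, let $\omega(x)=\Lambda(\mathbf 1\{\cdot\ge x\})$. Counting terms gives $\omega(x)=x-c(\lceil x/m\rceil-1)$ for $x\le N$, and $\omega(x)=0$ for $x\ge N$. Hence

$$
\Omega(s):=\Lambda(\min\{\cdot,s\})=\sum_{x=1}^s\omega(x)=Q(s)+\tfrac12\min\{s,N\},
$$

where $Q(s)=s^2/2-c\sum_{k=1}^K[s-km]_+$ on $[0,N]$ and $Q(s)=0$ for $s\ge N$. The two definitions agree at $N$.

Let $0\le k\le K$. Keeping the first $k$ terms of the sum defining $Q$, without their positive parts, yields

$$
Q(s)\le\tfrac12(s-ck)^2+\beta_k\ \text{ on }[0,N],\qquad \beta_k=\tfrac{cm}2\,k\Big(1-\frac kK\Big)\ge0.\tag{13}
$$

Equality holds on $[km,(k+1)m]$.

*Step 2: a pointwise inequality.* We claim that for integers $1\le s<N$ and $1\le x\le N$,

$$
Q(s)+Q(x)-Q(s+x)\ge-[\omega(x)]_+\,\nu(s).\tag{14}
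$$

Write $i=\lceil x/m\rceil-1$, $k=\lfloor s/m\rfloor$, $\omega=x-ci$ and $\nu=s-ck$. Then $Q(x)=\omega^2/2+\beta_i$ and $Q(s)=\nu^2/2+\beta_k$.

If $s+x\ge N$, the left side of (14) is at least $(\omega^2+\nu^2)/2\ge|\omega\nu|$, which suffices.

Otherwise $i+k\le K$. By (13) with index $i+k$, the left side is at least

$$-\omega\nu+\beta_i+\beta_k-\beta_{i+k}=-\omega\nu+\frac{cm\,ik}K.$$

This proves (14) if $\omega\ge0$, and also if $\omega<0\le\nu$. If both are negative, then $|\omega|\le im/K$ and $|\nu|\le km/K$. So $\omega\nu\le ikm^2/K^2\le cm\,ik/K$, and (14) holds again.

*Step 3: averaging over the ladder epoch.* For $j\ge0$ we have $\min\{[j-x]_+,s\}=\min\{j,s+x\}-\min\{j,x\}$. By (12), subadditivity of $\min\{\cdot,N\}$ and (14),

$$
\Lambda\big(h-h(\cdot-x)\big)=\sum_s\psi_s\big(\Omega(s)+\Omega(x)-\Omega(s+x)\big)\ge\Gamma\,[\omega(x)]_+\qquad(1\le x\le N).
$$

Let $\tau'=\min\{\tau,N\}$, so that $h(j-\tau)=h(j-\tau')$ for $j<N$. Applying $\Lambda$ to (11) gives

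$$
\Gamma\,\mathbb E[\omega(\tau')]_+\le\mathbb E[H\omega(\tau);\ \tau<N]\le\mathbb E[\omega(\tau')]_+.
$$

The last expectation is positive, because $\omega(1)=1$ and $\mathbb P(\tau=1)>0$. Thus $\Gamma\le1$. ∎

**Lemma 2.** *For every $j\ge1$, $\ 2\,\mathbb E[D_j-1]_+\le h(2j-2)$.*

*Proof.* We use induction on $j$. Both sides vanish for $j=1$.

Let $j\ge2$. We first show that for $0\le i<j$ and $y\in[0,1]$,

$$2\,\mathbb E[D_i+y-1]_+\le y+h(2i-1).\tag{15}$$

For $i=0$ the left side is zero. For $i\ge1$, the case $y=0$ follows from the induction hypothesis, and $y=1$ is Lemma 1 with $K=1$, $m=i$. Convexity in $y$ gives the remaining cases.

On $\{\tau>j\}$ we have $D_j\le0$. On $\{\tau\le j\}$, restart at $\tau$ and apply (15) with $i=j-\tau$ and $y=H$:

$$
2\,\mathbb E[D_j-1]_+\le\mathbb E\big[H+h(2j-2\tau-1);\ \tau\le j\big]\le\mathbb E\big[H+h(2j-2-\tau);\ \tau\le2j-2\big].
$$

The second inequality uses $\tau\ge1$, $j\le2j-2$ and monotonicity of $h$. By (11), the last expression equals $h(2j-2)$. ∎

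### A.2. Proof of Theorem 4

If $X\le0$, the root has the largest demand and (7) is an equality. Otherwise rescale the walk and the argument of $\phi$ so that $\max X=1$.

Put $s_k=t_k-1$, so $s_0=0$ and $s_{K+1}=T$. An increment of $1$ is possible at every non-leaf node. Therefore

$$
\delta^*=\phi(T-1),\quad\bar\delta=\mathbb E\phi(M_{T-1}),\quad\delta^+(\mathbf t)=\mathbb E\phi(R),\quad R=\max_{0\le k\le K}(D_{s_k}+s_{k+1}-s_k-1),
$$

and $M_{T-1}\le R\le T-1$. In terms of the nondecreasing walk $Z_j=j-D_j$, define

$$
F=T-1-M_{T-1}=\min_{0\le j<T}(Z_j+T-1-j),\qquad G=T-1-R=\min_{0\le k\le K}(Z_{s_k}+T-s_{k+1}).
$$

Then $0\le G\le F$. The function $u\mapsto\phi(T-1)-\phi(T-1-u)$ is concave, nondecreasing and zero at $0$. On the finitely many values of $F$ and $G$, it is a nonnegative combination of the functions $\min\{r,u\}$ with $r\ge0$. So (7) follows once we show

$$
\mathbb E\min\{r,G\}\ge\frac K{K+1}\,\mathbb E\min\{r,F\}\qquad\text{for all }r\ge0.\tag{16}
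$$

*Case (ii).* Fix $m$ and $r$. Let $F_K,G_K$ denote the variables for $T=(K+1)m$, so that

$$G_K=\min_{0\le k\le K}\big(Z_{km}+(K-k)m\big)=Km-\max_{0\le k\le K}D_{km}.$$

Put $u_K=\mathbb E\min\{r,F_K\}$ and $\ell_K=u_K-\mathbb E\min\{r,G_K\}$. Then (16) reads $(K+1)\ell_K\le u_K$. We prove this by induction on $K$. The case $K=0$ is an equality.

For $K\ge1$, Lemma 1 says that $\mathbb EG_K\ge\frac K{K+1}\mathbb EF_K$. If $r\ge Km$, then $G_K\le r$ and (16) follows.

Suppose $r<Km$. We bound $\ell_K$ in two ways. First, $G_K\ge F_{K-1}$: compare the term $k<K$ of $G_K$ with the term $j=km$ of $F_{K-1}$, and the term $k=K$ with $j=Km-1$. Hence

$$\ell_K\le u_K-u_{K-1}.$$

Second, let $F',G'$ be the variables $F_{K-1},G_{K-1}$ for the walk restarted at time $m$. The terms $j<m$ of $F_K$ and the term $k=0$ of $G_K$ are at least $Km>r$. So

$$\min\{r,F_K\}=\min\{r,Z_m+F'\},\qquad\min\{r,G_K\}=\min\{r,Z_m+G'\}.$$

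Since $F'\ge G'$, $Z_m\ge0$ and $\min\{r,\cdot\}$ is concave, the difference of these two quantities is at most $\min\{r,F'\}-\min\{r,G'\}$. Thus $\ell_K\le\ell_{K-1}$.

Combining the two bounds with the induction hypothesis gives

$$(K+1)\ell_K\le K\ell_{K-1}+u_K-u_{K-1}\le u_K.$$

*Case (i).* Even $T$ is covered by case (ii). For $T=2j-1$ we have $s_1=j$ and

$$G=\min\{j-1,Z_j\}=j-1-[D_j-1]_+.$$

Lemma 2 gives $\mathbb EG\ge\mathbb EF/2$, which proves (16) for $r\ge j-1$. For $r<j-1$ we have $\min\{r,G\}=\min\{r,Z_j\}$. Since $F\le Z_{2j}$,

$$\min\{r,F\}\le\min\{r,Z_j\}+\min\{r,Z_{2j}-Z_j\}.$$

Taking expectations gives (16).

*Case (iii).* We prove (7) directly. Let $m=\lceil T/(K+1)\rceil$, so that $s_{k+1}-s_k\le m$. Each term of $R$ is at most $D_{T-m}+m-1$. For $s_k\le T-m$ this follows from monotonicity of $D$. For $s_k>T-m$ it follows from $X\le1$ and $s_{k+1}\le T$.

Let $e_i=\mathbb E\phi(D_{T-1-i}+i)$ for $0\le i\le T-1$. Then $e_0=\bar\delta$, $e_{T-1}=\delta^*$ and $\delta^+(\mathbf t)\le e_{m-1}$. With $U_i=D_{T-2-i}+i$ and an independent increment $X$,

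$$e_{i+1}-e_i=\mathbb E[\phi(U_i+1)-\phi(U_i+X)].$$

Since $U_i$ is nondecreasing in $i$ and $\phi$ is convex, these differences are nondecreasing. Hence

$$e_{m-1}-e_0\le\frac{m-1}{T-1}(\delta^*-\bar\delta)\le\frac{\delta^*-\bar\delta}{K+1}.$$

This completes the proof of (7). The statements about costs follow from Proposition 1.

*Optimality.* Take unit prices, $\phi(u)=[u]_+$, and $X\in\{0,1\}$ with $\mathbb P(X=1)=\varepsilon$. Let $K+1$ divide $T-1$. Then $v^T=T-1$ and $v^M=\varepsilon(T-1)$. Every schedule with $K$ revisions has a gap $s_{k+1}-s_k\ge\lceil T/(K+1)\rceil$, so $v^R(\mathbf t)=\mathbb ER\ge(T-1)/(K+1)$. Letting $\varepsilon\to0$ shows that the constant in (8) cannot be increased. ∎

## Appendix B. Technical Proofs

### B.1. Proof of Theorem 1

Satisfiability remains NP-complete when each clause has only positive or only negative literals (Garey and Johnson 1979, problem LO2). Take such a formula with $C\ge1$ clauses, and let $0<\varepsilon\le1/(8C)$.

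*Construction.* Create one item per clause, one resource per variable, and a reserve resource. A unit of an item can be produced, at no allocation cost, from a unit of the reserve or of any variable in its clause. Variable resources have price $1$ everywhere. The reserve has price $1/4$ at the root and $1/\varepsilon$ elsewhere.

Each clause has a node of probability $\varepsilon$ that demands one unit of its item. All other demands are zero. Nodes of positive clauses lie in stage 2 and have one child each. One further stage-2 node, the hub, has the remaining probability, which is at least $7/8$. Its children are the nodes of the negative clauses and one node without demand.

*Benchmarks.* A two-stage plan must buy at least one unit in every scenario, and one unit of reserve suffices. Thus $V^{TS}=1/4$. A multi-stage plan that buys $u$ units of reserve at the root costs at least $u/4+\varepsilon C[1-u]_+\ge\varepsilon C$. Buying at the clause nodes attains this, so $V^{MS}=\varepsilon C$.

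*Satisfiable formulas.* Revise true variables at stage 2 and false variables at stage 3. At each clause node, buy one unit of a variable that satisfies the clause. This is feasible, so $V^{ATS}=V^{MS}$.

*Unsatisfiable formulas.* Given any schedules, call a variable true exactly when it is revised at stage 2. Let $n$ be the node of a violated clause. At least one unit in total of resources usable for that clause is bought on $P(n)$.

The reserve costs at least $1/4$ per unit in expectation at every node of $P(n)$. If the clause is positive, purchases of its variables on $P(n)$ are common to all scenarios. If it is negative, they are common to all scenarios through the hub. In either case the cost is at least $1/4$, so $V^{ATS}=V^{TS}$.

These arguments apply to both integer and continuous acquisitions. Taking $\varepsilon=1/(8C)$ proves strong NP-hardness and the claim about VATS. Taking $\varepsilon=2^{-r}/(8C)$ gives $V^{TS}/V^{MS}=2^{r+1}$, with $L$ at most $r$ times a polynomial in the formula size. If $r$ is a sufficiently high fixed power of that size, then $r\ge L^{1-\eta}$. ∎

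### B.2. Proof of Theorem 2

**Lemma 3.** *Under any schedule, the value of (2) is $\int_0^{\delta^*}g(z)\,dz$. Here $g(z)$ is the least cost of covering the demands $\mathbf 1\{\delta_n>z\}$ with cumulative capacity in $\{0,1\}$. For integer demands, (2) has an integer optimal solution.*

*Proof.* The cost is linear in the cumulative capacities $Y_n=\sum_{m\in P(n)}x_m$. Feasibility means that $Y\ge\delta$, that $Y$ is nondecreasing along paths, and that $Y$ satisfies the equalities of the schedule. The last condition is equivalent to the one on $x$, because distinct nodes tied by the schedule have tied or equal parents.

If $Y$ is feasible, then $\mathbf 1\{Y>z\}$ is feasible at level $z$, and $Y=\int_0^\infty\mathbf 1\{Y>z\}\,dz$. So $Y$ costs at least $\int_0^{\delta^*}g$.

Conversely, choose optimal level solutions $Y^z$, constant in $z$ between consecutive demand values. Then $\int_0^{\delta^*}Y^z\,dz$ is feasible and costs $\int_0^{\delta^*}g$. It is integer when the demands are. ∎

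Fix $z<\delta^*$. A two-stage plan buys the unit at one stage $s\le\sigma_1(z)$, so its least cost is $c_1(z)$. A multi-stage plan must own the unit whenever $\delta_n>z$ and may otherwise buy or wait. Its least cost is $\mu_1(z)$.

Now consider one revision at $t$. If $z<\delta^-$, then $\sigma_1(z)<t$ and the least cost is $c_1(z)$. If $z\ge\delta^-$, the plan either buys before $t$, at least cost $\alpha=\min_{s<t}\pi_{1s}$, or waits. After waiting, each node of $S_t$ solves its own two-stage problem, at total cost $\gamma_t(z)$.

For $z\in[\delta^-,\delta^*)$, let $q(z)$ be the total probability of the nodes $n\in S_t$ with $\sigma_n(z)<\infty$. For $t\le s\le\sigma_1(z)$, we have $\pi_{1s}=\sum_{n\in S_t}p_n\pi_{ns}$, and $s\le\sigma_n(z)$ for every $n\in S_t$. Therefore

$$
c_1=\min\{\alpha,\alpha'\},\qquad\text{where }\ \alpha'=\min_{t\le s\le\sigma_1(z)}\pi_{1s}\ \ge\ \gamma_t+(1-q)\underline a^+.\tag{17}
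$$

In particular, $\min\{\alpha,\gamma_t\}=\min\{c_1,\gamma_t\}$. Integrating the three level costs and subtracting proves the theorem. ∎

### B.3. Proof of Proposition 1

Cumulative capacity is the same at all nodes of $\mathcal T(n_k)$ in stage $t_{k+1}-1$. It therefore covers every demand in that subtree up to that stage. So each scenario buys at least the maximum appearing in the definition of $\delta^+(\mathbf t)$. Topping capacity up to the required level at each $t_k$ buys exactly that amount. Every price lies in $[a_*,a^*]$, and both bounds follow. ∎

### B.4. Proof of Theorem 3

*Bounds.* On $[\delta^-,\delta^*)$ we have $\underline a^+q\le\gamma_t\le\bar a^+q$ and $a_*\le c_1\le\hat a$. Also $\int_{\delta^-}^{\delta^*}q\,dz=\Delta^+$.

If $\kappa q<1$, then $\alpha-\gamma_t\ge\underline a^-(1-\kappa q)$, and (17) gives $\alpha'-\gamma_t\ge\underline a^+(1-\kappa q)$. Hence, for every value of $q$,

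$$
a_*(1-\kappa q)\le[c_1-\gamma_t]_+\le[\hat a-\underline a^+q]_+\le(1-q)\hat a+q[\hat a-\underline a^+]_+,
$$

where the last step is convexity in $q$. Integrating, and using $v^T\ge v^R(t)$, gives (5).

The level cost of the revised plan lies in $[\underline a^-,\bar a^-]$ for $z<\delta^-$. For $z\ge\delta^-$ it lies between $a_*q$ and $\min\{\bar a^-,\bar a^+q\}$. Proposition 1 gives $a_*\bar\delta\le v^M\le a^*\bar\delta$. Together with $v^R(t)\ge v^M$, this proves (6).

*Optimality.* Put $\theta=\Delta^+/\Delta$. We use one construction with parameters $\rho\in[\theta,1]$ and $s^*\ge t$. Let $z_0=\delta^-+\Delta^+/\rho\le\delta^*$.

Stage 2 reveals whether the scenario is high, with probability $\rho$, or low. Demand is zero before stage $T$. At stage $T$ it equals $z_0\bar\delta/\delta^+$ in high scenarios and $\delta^-\bar\delta/\delta^+$ in low ones. We then add the following rare scenarios, with prices in the prescribed ranges and zero demand except as stated:

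- from the root, one with demand $\delta^-$ at stage 2 and one with demand $\delta^*$ at stage $s^*$;
- from the root, two that carry the prescribed extreme prices;
- from each high node of $S_t$, one with demand $z_0$ at stage $t+1$.

As their total probability tends to zero, the eight statistics tend to the prescribed values. All quantities below are evaluated in this limit.

For the lower bound in (5), take $t=3$, $s^*=T=5$ and $\rho=\max\{\theta,1/\kappa\}$. Let the stage prices be $(\underline a^-,\underline a^-,\bar a^+,\bar a^+,\underline a^+)$. On $[\delta^-,z_0)$ we have $\gamma_t=\rho\bar a^+\ge\min\{\underline a^-,\bar a^+\}=c_1$. On $[z_0,\delta^*)$ we have $c_1=a_*$ and $\gamma_t=0$. The gain is $a_*(\delta^*-z_0)=a_*[\Delta-\kappa\Delta^+]_+$.

For the upper bound in (5), take $s^*=t=3$, $T=5$ and $\rho=1$. Let the stage prices be $(\bar a^-,\bar a^-,\bar a^+,\underline a^+,\underline a^+)$. On $[\delta^-,\delta^*)$ we have $c_1=\hat a$, while $\gamma_t$ equals $\underline a^+$ below $\delta^+$ and $0$ above it. The gain equals the bound.

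For the upper bound in (6), take $t=J+2$, $s^*=T=2J+2$ and $\rho=\theta$, so that $z_0=\delta^*$. The root price is $\bar a^-$. Each later price is independently the lower end of its range with probability $\varepsilon$, and the upper end otherwise.

Outside the rare scenarios, a multi-stage plan knows the final demand at stage 2. It can buy that amount at the first stage $s\ge2$ with price $a_*$, or at stage $T$ if there is none. It serves rare demands as they arise, at vanishing cost. Thus

$$v^M\le\bar\delta\big(a_*+a^*(1-\varepsilon)^J\big).$$

For the revised plan, $c_1\ge(1-\varepsilon)\bar a^-$ below $\delta^-$. On $[\delta^-,\delta^*)$ we have $c_1\ge(1-\varepsilon)\hat a$ and $\gamma_t\ge(1-\varepsilon)^2\theta\bar a^+$. Therefore

$$v^R(t)\ge(1-\varepsilon)^2\big(\bar a^-\delta^-+\min\{\bar a^-\Delta,\bar a^+\Delta^+\}\big).$$

Letting $J\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎
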